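# A worst-case exponential gap between smooth and nonsmooth time-invariant observers for stable linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study full-state observers for stable single-input single-output linear systems whose input is close to a signal produced by a $\nu$-dimensional generator with simple imaginary eigenvalues. Performance is the peak gain from the input mismatch to the estimation error, divided by the peak input-to-state gain of the plant. For smooth time-invariant observers of any dimension $N\ge\nu$, we determine the best ratio that can be guaranteed over all such plants and generators, up to absolute constants. It has order $\sqrt\nu$ whenever $N$ is polynomial in $\nu$, and a bounded ratio requires $N$ exponential in $\nu$. In contrast, a globally Lipschitz dead-zone observer with $2\nu+1$ states achieves the ratio $3+\varepsilon$ for every such plant and generator. Convergence is exponential, but its rate is not prescribed.

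## I. Introduction

An observer for a large-scale plant must be small enough to implement, and its error must stay moderate when the input departs from the design assumptions. Shakib, Khalil and Postoyan [1] address both requirements through moment matching [2]. Given a signal generator of dimension $\nu$, they construct a $\nu$-dimensional linear observer that asymptotically recovers the full state for every generated input. For other inputs, the error is at most a decaying term plus a constant $c_3$ times the uniform distance from the input to the generated signals. The constant comes from a Lyapunov equation, and [1] does not ask how small it can be made.

Earlier work on observer dimension includes the reduction of a given Luenberger observer [3], the minimum order of functional observers [4], and Kolmogorov widths of linear systems [5]. These works do not consider the constant $c_3$. In peak-to-peak control with unrestricted order, differentiable controllers cannot improve on linear ones [6], whereas nonsmooth controllers can [7]. Adaptive dead zones were added to observers in [8], [9] to attenuate noise while preserving stability. We are not aware of an earlier result showing that a nonlinearity saves exponentially many observer states for a linear plant.

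This article determines how far the result of [1] can be improved in the worst case, either by adding states or by giving up linearity. Let $\gamma$ be the peak input-to-state gain of the plant. For stable minimal plants and generators with simple imaginary spectrum, we prove the following.

1. For smooth time-invariant observers of dimension $N\ge\nu$, the best guarantee on $c_3/\gamma$ has order $\sqrt{1+\nu/d}$, where $\binom{\nu+d-1}{d}\le N<\binom{\nu+d}{d+1}$. A suitably tuned observer from [1] attains order $\sqrt\nu$, and no polynomial increase in dimension improves this order.
2. Smooth time-varying observers also need exponential dimension to guarantee a bounded ratio, provided that a bound on their measurement-noise gain is fixed in advance.
3. A nonsmooth observer of dimension $2\nu+1$ always achieves $c_3\le(3+\varepsilon)\gamma$.

The closest mathematical precedents concern the uniform approximation property. Bożejko and Pełczyński [10] and Bourgain [11] studied kernels of small $L^1$ norm that reproduce prescribed frequencies. Figiel, Johnson and Schechtman [12] showed that a well-bounded operator on a space of continuous functions has exponential rank if it preserves a large Euclidean subspace. The second result above is a control version of their phenomenon. The first needs a different argument, because the observer measures the exact output of a high-order plant, and because the rank argument loses a logarithmic factor.

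Section II states the problem and Section III collects two tools. Section IV presents the main results. Section V constructs the example behind the lower bounds, and Section VI concludes. One technical proof is given in the appendix.

**Notation:** The Euclidean norm is $\|\cdot\|$, the spectrum of $A$ is $\sigma(A)$, and $j=\sqrt{-1}$. Signals are measurable and locally bounded, and $\|u\|_t:=\sup_{0\le s\le t}\|u(s)\|$. We write $a_+:=\max\{a,0\}$, and $|\Lambda|$ for the cardinality of a finite set $\Lambda$. We often use $\binom ak\le(ea/k)^k$.

## II. Problem statement

Consider the plant and the signal generator

$$\dot x=Ax+Bu,\qquad y=Cx, \tag{1}$$

$$\dot\omega=S\omega,\qquad \omega(0)=\omega_0, \tag{2}$$

with $x(t)\in\mathbb R^n$, scalar $u$ and $y$, $\omega(t)\in\mathbb R^\nu$, and $2\le\nu<n$. The *generated signals* are the functions $L\omega$, where $L\in\mathbb R^{1\times\nu}$ is fixed. The actual input $u$ is arbitrary. All plants and generators below satisfy the following assumptions, which are the setting of [1].

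**Standing Assumption 1 (SA1).** The realization (1) is minimal and $A$ is Hurwitz. □

**Standing Assumption 2 (SA2).** The pair $(S,L)$ is observable, and the eigenvalues of $S$ are simple and lie on the imaginary axis. □

The solution of $A\Pi+BL=\Pi S$ and the peak gain of the plant are

$$\Pi=\int_0^\infty e^{As}BLe^{-Ss}\,ds,\qquad \gamma:=\sup_{\|c\|=1}\int_0^\infty|c^\top e^{As}B|\,ds. \tag{3}$$

Thus $\gamma$ is the least constant such that $\|x(t)\|\le\gamma\|u\|_t$ whenever $x(0)=0$. The observer of [1] is

$$\dot{\hat\xi}=(S-GL)\hat\xi+Gu+K(y-C\Pi\hat\xi),\qquad \hat x=\Pi\hat\xi. \tag{4}$$

We compare it with all observers of the form

$$\dot z=f(t,z,u,y),\qquad \hat x=h(t,z,u,y),\qquad z(t)\in\mathbb R^N. \tag{5}$$

Here $f$ and $h$ are continuous and vanish at $(z,u,y)=0$, and solutions are assumed to be unique and defined for all $t\ge0$. The observer is *smooth* if $f$ and $h$ have continuous partial derivatives in $(z,u,y)$. It is *time-invariant* if they do not depend on $t$.

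The property of interest is

$$\|x(t)-\hat x(t)\|\le c_1\big(\|x(0)-\Pi\omega_0\|+\|z(0)-E\omega_0\|\big)e^{-c_2t}+c_3\|u-L\omega\|_t \tag{6}$$

for all $u$, $\omega_0$ and $t\ge0$, with constants $c_1,c_2>0$ and a fixed matrix $E$. It is proved in [1] for (4), with $E=I$, when $S-GL-KC\Pi$ is Hurwitz.

**Definition 1.** An observer *has gain $c_3$* if (6) holds for $x(0)=0$ and $z(0)=0$, with some $c_1,c_2,E$. □

The lower bounds use only this weak requirement. The observers we construct satisfy (6) globally. Since $\operatorname{rank}\Pi=\nu$ [1], an estimate of the form $\hat x=Hz$ needs $N\ge\nu$. We ask how small $c_3/\gamma$ can be made for each such $N$.

## III. Preliminaries on linearization and Riesz products

### A. Linearization

The following standard argument appears for controllers in [6].

**Lemma 1.** If a smooth observer has gain $c_3$, then so does its linearization at $(z,u,y)=0$. □

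*Proof.* Apply Definition 1 to $(\varepsilon u,\varepsilon\omega_0)$, for which the plant signals are $\varepsilon x$ and $\varepsilon y$. Fix $t$, divide (6) by $\varepsilon$, and let $\varepsilon\downarrow0$. By differentiable dependence of solutions on parameters, the rescaled estimate converges to that of the linearized observer. ∎

### B. Riesz products

Let $q$ be a positive multiple of $4$, and put $\lambda_k:=q3^k$ for $k=1,\dots,m$. For $\alpha\in\{-1,0,1\}^m$, put $|\alpha|:=\sum_k|\alpha_k|$ and $\lambda_\alpha:=\sum_k\alpha_k\lambda_k$. The numbers $\lambda_\alpha$ are distinct multiples of $q$. For real $\theta$, the imaginary Riesz product of Salem and Zygmund [13] is

$$R_\theta(t):=\prod_{k=1}^m(1+2j\theta\cos\lambda_kt)=\sum_\alpha(j\theta)^{|\alpha|}e^{j\lambda_\alpha t},\qquad |R_\theta(t)|\le e^{2m\theta^2}. \tag{7}$$

By the symmetry $\alpha\mapsto-\alpha$, each exponential in the sum may be replaced by $\cos\lambda_\alpha t$.

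We extract the term linear in $\theta$ with Bernstein's inequality, a device familiar from Pisier's estimate of the Rademacher projection [14]. The inequality states that a complex polynomial $F$ of degree at most $k$ satisfies $|F'(0)|\le(k/\theta_0)\max_{[-\theta_0,\theta_0]}|F|$; see [15].

**Lemma 2.** Let the polynomial $p(\theta)=\sum_kp_k\theta^k$ satisfy $|p(\theta)|\le be^{2m\theta^2}$ on $\mathbb R$. For every integer $D\ge1$ and every $0<\theta_0\le\sqrt{D/(2m)}$,

$$|p_1|\le\frac{3D}{\theta_0}\Big(b+\sum_{k>D}|p_k|\theta_0^k\Big).\qquad\square$$

*Proof.* The polynomial $F(\theta):=(1-\theta^2/\theta_0^2)^D\sum_{k\le D}p_k\theta^k$ has degree at most $3D$, and $F'(0)=p_1$. On $[-\theta_0,\theta_0]$, its first factor lies between $0$ and $e^{-2m\theta^2}$. Hence $|F|\le b+\sum_{k>D}|p_k|\theta_0^k$ on this interval, and Bernstein's inequality applies. ∎

## IV. Main results

Section IV-A constructs linear observers, and Section IV-B shows that they are optimal up to constants in the worst case. Section IV-C presents the nonsmooth observer. Throughout, put

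$$M_k:=\binom{\nu+k-1}{k}.$$

This sequence is strictly increasing and $M_1=\nu$. For $N\ge\nu$, let $d\ge1$ be the integer with $M_d\le N<M_{d+1}$.

### A. Gains achieved by linear observers

**Theorem 3.** For every plant, every generator and every $N\ge\nu$, there is a linear time-invariant observer of dimension at most $N$ that satisfies (6) for all initial conditions with

$$c_3\le4\gamma\sqrt{1+\nu/d}.$$

Moreover, for every $\varepsilon>0$, observer (4) with $K=0$ and a suitable $G$ satisfies (6) with $c_3\le(1+\sqrt\nu+\varepsilon)\gamma$. □

*Proof.* Let $\Lambda:=\{\lambda\in\mathbb R:j\lambda\in\sigma(S)\}$, so that $\Lambda=-\Lambda$. Let $k\Lambda$ be the set of sums of $k$ elements of $\Lambda$, with repetitions allowed and $0\Lambda:=\{0\}$. Then $|k\Lambda|\le M_k$.

Put $l:=\lceil d/2\rceil$. The ratios $|(k+1)\Lambda|/|k\Lambda|$ for $0\le k<l$ have product $|l\Lambda|$. We may therefore fix $k<l$ with

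$$|(k+1)\Lambda|\le M_l^{1/l}\,|k\Lambda|. \tag{8}$$

Let $\mathcal D_i(t):=\sum_{\lambda\in i\Lambda}e^{j\lambda t}$ and $\Lambda':=(2k+1)\Lambda$. Following the classical construction in [16, Section 2.6], define

$$\mathcal K(t):=\frac{\mathcal D_{k+1}(t)\mathcal D_k(t)}{|k\Lambda|}=\sum_{\lambda\in\Lambda'}\kappa_\lambda e^{j\lambda t}.$$

The coefficient $\kappa_\lambda$ is the proportion of $\lambda'\in k\Lambda$ with $\lambda-\lambda'\in(k+1)\Lambda$. Thus $\kappa_{-\lambda}=\kappa_\lambda$, and $\kappa_\lambda=1$ on $\Lambda\subset\Lambda'$. Also $|\Lambda'|\le M_{2l-1}\le N$.

With $X(s):=(sI-A)^{-1}B$ and $\eta>0$, consider

$$\dot z_\lambda=j\lambda z_\lambda+\eta\Big(u-\sum_{\lambda'\in\Lambda'}z_{\lambda'}\Big)\quad(\lambda\in\Lambda'),\qquad \hat x=\sum_{\lambda\in\Lambda'}\kappa_\lambda X(j\lambda)z_\lambda. \tag{9}$$

On the invariant subspace $z_{-\lambda}=\bar z_\lambda$, this is a real observer of dimension $|\Lambda'|$.

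As $\eta\downarrow0$, its eigenvalues are $j\lambda-\eta+O(\eta^2)$, and its spectral projections differ from the coordinate projections by $O(\eta)$. Hence (9) is exponentially stable for small $\eta$. Its impulse response is within $O(\eta)$, in $L^1(0,\infty)$, of

$$\eta e^{-\eta t}\sum_{\lambda\in\Lambda'}\kappa_\lambda X(j\lambda)e^{j\lambda t}=\eta e^{-\eta t}\int_0^\infty e^{As}B\,\mathcal K(t-s)\,ds .$$

Expanding the square gives $\int_0^\infty\eta e^{-\eta t}|\mathcal D_i(t-s)|^2dt=|i\Lambda|+O(\eta)$, uniformly in $s$. By the Cauchy–Schwarz inequality and (8),

$$\sup_s\int_0^\infty\eta e^{-\eta t}|\mathcal K(t-s)|\,dt\le M_l^{1/(2l)}+O(\eta).$$

By (3) and Fubini's theorem, the peak gain of (9) from $u$ to $\hat x$ is therefore at most $\gamma M_l^{1/(2l)}+O(\eta)$.

Write $L\omega(t)=\sum_{\lambda\in\Lambda}a_\lambda e^{j\lambda t}$ and set $a_\lambda:=0$ on $\Lambda'\setminus\Lambda$. The vector $(a_\lambda)$ is a linear function $E\omega_0$ of $\omega_0$. For the input $L\omega$, the functions $z_\lambda=a_\lambda e^{j\lambda t}$ solve (9) and produce the steady state $\hat x=\Pi\omega$. Subtracting this solution from (9), and $\Pi\omega$ from (1), leaves two stable systems driven by $u-L\omega$. This proves (6) with

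$$c_3\le\gamma\big(1+M_l^{1/(2l)}\big)+O(\eta).$$

The first claim follows from $M_l^{1/l}\le e(1+2\nu/d)$ and $1+\sqrt{2e}<4$.

For $N=\nu$, we have $l=1$, $k=0$ and $\Lambda'=\Lambda$. Then (9) is (4) with $K=0$, in modal coordinates with $L=[1\ \cdots\ 1]$. This gives the second claim. ∎

### B. Lower bounds for smooth observers

The next theorem matches Theorem 3 for every $N\ge\nu$. The observer may use the noise-free output with arbitrarily large injection gains, and it may have direct feedthrough.

**Theorem 4.** For every $\nu\ge2$ and $N\ge\nu$, there exist a plant and a $\nu$-dimensional generator such that every smooth time-invariant observer of dimension at most $N$ with gain $c_3$ satisfies

$$c_3\ge\frac{\gamma}{300}\sqrt{1+\nu/d}.\qquad\square$$

If $N\le\nu^k$ and $\nu>(k+1)!$, then $M_{k+1}>N$ and so $d\le k$. The worst-case gain is then at least $\gamma\sqrt{\nu/k}/300$.

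For time-varying observers, we require some robustness to measurement noise. An observer *has gains $(c_3,c_4)$* if, when it is fed $y+w$ in place of $y$, Definition 1 holds for every $w$ with $c_4\|w\|_t$ added to the right-hand side of (6).

**Theorem 5.** Fix $\nu\ge4$, $N\ge1$ and $c_4>0$. There exist a $\nu$-dimensional generator and a plant, with $1\le\gamma\le\sqrt2$ and peak input-to-output gain in $[1,e]$, with the following property. Every smooth, possibly time-varying, observer of dimension at most $N$ with gains $(c_3,c_4)$ satisfies

$$c_3+2\ge\frac1{28}\sqrt{\frac{\lfloor\nu/4\rfloor}{\lceil\log_2(N+1)\rceil}}.\qquad\square$$

Both theorems are proved in Section V.

### C. A nonsmooth observer with $2\nu+1$ states

By SA2, we may choose the generator coordinates so that $S^\top=-S$. Let $\operatorname{dz}_r(s):=\operatorname{sign}(s)(|s|-|r|)_+$, and consider

$$\begin{aligned}\dot\xi&=S\xi+L^\top v, & v&=\operatorname{dz}_r(u-L\xi),\\ \dot r&=-\mu r+|v|,\\ \dot{\hat\xi}&=S\hat\xi+\eta(\xi-\hat\xi), & \hat x&=\Pi\hat\xi.\end{aligned} \tag{10}$$

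The vector field is globally Lipschitz, and the set $r\ge0$ is forward invariant. The first two equations form a dead-zone observer for the generator, with a dynamic threshold as in [8], [9]. The third averages its estimate along the generator flow, in the spirit of Polyak–Juditsky averaging [17].

**Theorem 6.** For every generator and every $\varepsilon>0$, there exist $\mu,\eta>0$, independent of the plant, such that the following holds. For every plant and all initial conditions with $r(0)\ge0$, observer (10) satisfies (6) with $E\omega_0=(\omega_0,0,\omega_0)$ and

$$c_3\le(3+\varepsilon)\gamma.\qquad\square$$

The proof uses $\|\xi\|_*:=\sup_{s\in\mathbb R}|Le^{Ss}\xi|$. This is a norm by observability, it is invariant under $e^{St}$, and (3) gives

$$\|\Pi\xi\|\le\gamma\|\xi\|_*. \tag{11}$$

**Lemma 7.** For every $\theta>0$, there exist $T,\kappa_0>0$ such that, for all $\xi\in\mathbb R^\nu$ and $a\ge0$,

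$$\|\xi\|_*\le(1+\theta)a+\kappa_0\int_0^T\big(|Le^{Ss}\xi|-a\big)_+\,ds.\qquad\square$$

*Proof.* By homogeneity, assume $\|\xi\|_*=1$. Let $J_T(\xi)$ be the integral for $a=1/(1+\theta)$. Since $e^{Ss}$ returns arbitrarily close to $I$ at arbitrarily large times, the supremum defining $\|\xi\|_*$ may be restricted to $s\ge0$. Thus $J_T(\xi)>0$ for some $T$.

The function $J_T$ is continuous in $\xi$ and nondecreasing in $T$. By compactness, a single $T$ makes it positive on the whole unit sphere of $\|\cdot\|_*$. Let $\kappa_0$ be the reciprocal of its minimum there. If $a\ge1/(1+\theta)$, the first term of the claimed bound is at least $1$. Otherwise the second term is. ∎

*Proof of Theorem 6.* Fix $\theta>0$, take $T$ and $\kappa_0$ from Lemma 7, and restrict $\mu$ by $e^{\mu T}\le1+\theta$. The constants $\kappa_1,\kappa_2,\kappa_3$ below depend only on $(S,L,\theta)$.

To prove (6) at time $t_1$, put $\tau:=\|u-L\omega\|_{t_1}$. By causality, we may replace $u$ by $L\omega$ after $t_1$. Then $|u-L\omega|\le\tau$ at all times.

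*Step 1: dissipation.* Let $\tilde\xi:=\xi-\omega$ and $V:=\frac12\|\tilde\xi\|^2+\frac12(r-\tau)^2$. The dead zone satisfies $v(u-L\xi)=v^2+r|v|$. Since $S$ is skew-symmetric, almost everywhere

$$\dot V=v(u-L\omega)-v^2-r|v|+(r-\tau)(|v|-\mu r)\le-v^2-\mu r(r-\tau)\le-v^2-\tfrac\mu2(r^2-\tau^2).$$

Let $W(t)$, $I(t)$ and $R(t)$ be the means of $V$, $v^2$ and $r^2$ over $[t,t+T]$. Then

$$\dot W\le-I-\tfrac\mu2(R-\tau^2),\qquad W(0)\le\tfrac12\big(\|\tilde\xi(0)\|^2+r(0)^2+(1+\mu T)\tau^2\big). \tag{12}$$

*Step 2: a bound on $\|\tilde\xi\|_*$.* We have $\int_t^{t+T}|v|\le T\sqrt{I(t)}$. For $0\le s\le T$, equations (10) therefore give

$$\|\tilde\xi(t+s)-e^{Ss}\tilde\xi(t)\|\le\|L\|T\sqrt{I(t)},\qquad \frac{r(t)}{1+\theta}\le r(t+s)\le r(t)+T\sqrt{I(t)}. \tag{13}$$

In particular, $r(t)\le(1+\theta)\sqrt{R(t)}$. Moreover, $|L\tilde\xi|\le\tau+r+|v|$ at all times. Together with (13), this gives

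$$|Le^{Ss}\tilde\xi(t)|-\big(\tau+r(t)\big)\le|v(t+s)|+(1+\|L\|^2)T\sqrt{I(t)}.$$

Lemma 7 with $a=\tau+r(t)$ yields $\|\tilde\xi\|_*\le(1+\theta)^2(\tau+\sqrt R)+\kappa_1\sqrt I$. Put $\beta:=2(1+\theta)^5$. Then

$$\|\tilde\xi\|_*^2\le\beta(\tau^2+R)+\kappa_2I,\qquad W\le\kappa_3(\tau^2+R+I). \tag{14}$$

The first bound follows by squaring and using Young's inequality. The second follows from the first, from (13), and from equivalence of norms.

*Step 3: averaging.* The third equation of (10) gives

$$\hat\xi(t)-\omega(t)=e^{-\eta t}e^{St}\big(\hat\xi(0)-\omega_0\big)+\int_0^t\eta e^{-\eta(t-s)}e^{S(t-s)}\tilde\xi(s)\,ds .$$

The scalar weights have total mass one. By convexity and invariance of $\|\cdot\|_*^2$, we obtain $\|\hat\xi-\omega\|_*^2\le Z$, where

$$\dot Z=\eta\big(\|\tilde\xi\|_*^2-Z\big),\qquad Z(0)=\|\hat\xi(0)-\omega_0\|_*^2 .$$

Put $\kappa:=2(\beta+\theta)/\mu$. First decrease $\mu$ until $\kappa\ge\kappa_2+\theta$. Then choose $\eta$ so that $\eta\kappa\kappa_3\le\theta$ and $\eta\kappa(1+\mu T)\le2\theta$. For $U:=Z+\eta\kappa W$, inequalities (12) and (14) give

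$$\begin{aligned}\frac{\dot U+\eta U}{\eta}&\le\beta(\tau^2+R)+\kappa_2I-\kappa I-(\beta+\theta)(R-\tau^2)+\theta(\tau^2+R+I)\\&\le(2\beta+2\theta)\tau^2 .\end{aligned}$$

Integrating and using the bound on $W(0)$,

$$\|\hat\xi(t)-\omega(t)\|_*^2\le e^{-\eta t}\big(Z(0)+\theta\|\tilde\xi(0)\|^2+\theta r(0)^2\big)+(2\beta+3\theta)\tau^2. \tag{15}$$

*Step 4: the state error.* Write $x-\hat x=(x-\Pi\omega)-\Pi(\hat\xi-\omega)$. The first term solves (1) with input $u-L\omega$, so its norm is at most $\|e^{At}\|\,\|x(0)-\Pi\omega_0\|+\gamma\tau$. Bounding the second term by (11) and (15) proves (6) with $c_3=(1+\sqrt{2\beta+3\theta})\gamma$. This tends to $3\gamma$ as $\theta\downarrow0$. ∎

**Corollary 8.** Let $\varrho\ge4$ and $\nu\ge(300\varrho)^2$. There exist a plant and a $\nu$-dimensional generator for which both of the following hold.

- Observer (10), of dimension $2\nu+1$, has gain $4\gamma$ for suitable $\mu$ and $\eta$.
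- Every smooth time-invariant observer with gain $\varrho\gamma$ has dimension greater than $2^{\lfloor\nu/(300\varrho)^2\rfloor}$. □

*Proof.* Apply Theorem 4 with $d=\lfloor\nu/(300\varrho)^2\rfloor$ and $N=M_d$. Its lower bound exceeds $\varrho\gamma$, and $M_d\ge((\nu+d-1)/d)^d\ge2^d$. The first statement is Theorem 6. ∎

**Remark 1.** The same $2\nu+1$ states can make an existing reduced model exact on the generated signals. Suppose that a stable, strictly proper linear estimator $\hat x_0$ has peak gain $\gamma_0$ from $u$ to $x-\hat x_0$. Let $\Pi_0\omega$ be the steady-state value of this error under $u=L\omega$. Step 4, applied to the error system, shows that $\hat x_0+\Pi_0\hat\xi$ has gain $(3+\varepsilon)\gamma_0$. □

## V. Worst-case example

### A. The plant and the generator

The plant is a discretized delay line with a sensor near its inlet. Let $a:=2n/\pi$ and $0<\delta\le1/n$. With $\zeta_0:=u$, set

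$$\dot\zeta_i=a(\zeta_{i-1}-\zeta_i)\quad(1\le i\le n),\qquad y=\sum_{i=1}^n\binom{n-1}{i-1}\delta^{i-1}\zeta_i. \tag{16}$$

The state is $x_i:=\zeta_i/\sqrt n$ for $i<n$, and $x_n:=\zeta_n$. Each map $u\mapsto\zeta_i$ has a nonnegative impulse response of mass one. Hence $1\le\gamma\le\sqrt2$, and the peak input-to-output gain is $(1+\delta)^{n-1}\in[1,e]$.

With $\ell(s):=a/(s+a)$, the transfer function to $y$ is $g=\ell(1+\delta\ell)^{n-1}$. It has a pole of order $n$ at $-a$, so SA1 holds. The transfer function to $x_n$ is $\ell^n$, which approximates a delay of $\pi/2$. Indeed, $|(1+js)^{-1}-e^{-js}|\le s^2/2$ for real $s$, and therefore

$$|\ell(j\lambda)^n-e^{-j\lambda\pi/2}|\le\frac{\pi^2\lambda^2}{8n}. \tag{17}$$

For the generator, let $m:=\lfloor\nu/4\rfloor$ and take $\lambda_k=q3^k$ as in Section III-B. Choose any observable pair $(S,L)$ whose spectrum consists of the $4m$ points

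$$j(\pm\lambda_k\pm1),\qquad k=1,\dots,m,$$

together with a symmetric subset of $\{0,j,-j\}$ of size $\nu-4m$.

Although $g$ has order $n$, filtering it cannot create many oscillations in a frequency response. The next statement, proved in the appendix, plays the role of Spijker's lemma for rational functions [18].

**Proposition 9.** Let $N\ge1$, and let $r_0\ne0$, $r_1$, $r_2$ be real polynomials of degree at most $N$. Suppose that $\Psi:=(r_1+r_2g)/r_0$ has no poles on the imaginary axis. Then $\varphi(\lambda):=-\operatorname{Im}\Psi(j\lambda)$ is either constant or takes each value at most $52N$ times on $\mathbb R$. □

### B. Proof of Theorem 4

Take $q=4$ and $\delta=1/n$. Choose $n>\nu$ so large that the right-hand side of (17) is at most $1/2$ for $|\lambda|\le\max\{4\cdot3^m+1,\ 104N+3\}$.

Consider an observer with gain $c_3$. By Lemma 1, we may assume that it is linear and time-invariant. The transfer function $\Psi$ from $u$ to $\hat x_n$ then has the form $(r_1+r_2g)/r_0$, with polynomials of degree at most $N$.

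Put $b:=1+c_3$. Taking $\omega_0=0$ in Definition 1 gives $|x_n-\hat x_n|\le c_3\|u\|_t$ and $|\hat x_n|\le b\|u\|_t$. Hence the impulse response of $\Psi$ is a real measure $\rho$ of total variation at most $b$, and

$$\varphi(\lambda)=\int\sin(\lambda t)\,d\rho(t),\qquad|\varphi|\le b,\qquad|\Psi(j\lambda)-\ell(j\lambda)^n|\le c_3. \tag{18}$$

Taking $u=L\omega$ instead shows that $\Psi=\ell^n$ on $\sigma(S)$.

*Step 1: $c_3\ge1/2$.* Otherwise (17) and (18) give $|\varphi(2i+1)-(-1)^i|<1$ for $i=0,\dots,52N+1$. Then $\varphi$ is nonconstant and has more than $52N$ zeros, contradicting Proposition 9.

Put $Y:=\nu/d$. Since $\gamma\le\sqrt2$, this already proves the theorem when $Y<1000$. From now on assume $Y\ge1000$, so that $m\ge\nu/5$.

*Step 2: testing with a Riesz product.* Define

$$\Delta_\alpha:=\tfrac12\big(\varphi(\lambda_\alpha+1)-\varphi(\lambda_\alpha-1)\big).$$

By (7) and (18),

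$$p(\theta):=\int R_\theta(t)\sin t\,d\rho(t)=\sum_\alpha(j\theta)^{|\alpha|}\Delta_\alpha,\qquad|p(\theta)|\le be^{2m\theta^2}.$$

For $|\alpha|=1$, the points $j(\lambda_\alpha\pm1)$ belong to $\sigma(S)$. By (17), $\varphi(\lambda_\alpha\pm1)$ is then within $1/2$ of $\sin((\lambda_\alpha\pm1)\pi/2)=\pm1$. Thus $\Delta_\alpha\ge1/2$ for these $2m$ indices, and $|p_1|\ge m$.

The intervals $[\lambda_\alpha-1,\lambda_\alpha+1]$ are disjoint. By Proposition 9, each level in $[-b,b]$ is crossed in at most $52N$ of them. Integrating over the level gives $\sum_\alpha2|\Delta_\alpha|\le2b\cdot52N$. Consequently,

$$\sum_k|p_k|\le52Nb. \tag{19}$$

*Step 3: extracting the linear term.* Take $D:=12d$ and $\theta_0^2:=D/(2m)\le30/Y<1$. Since $N<M_{d+1}\le(e(1+Y))^{2d}$ and $Y\ge1000$,

$$52N\theta_0^D\le\big[52e^2(1+Y)^2(30/Y)^6\big]^d\le1 .$$

Lemma 2 and (19) now give $m\le6b\sqrt{24md}$, that is,

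$$b^2\ge\frac{m}{864d}\ge\frac{Y}{4320}.$$

By Step 1, $c_3\ge b/3\ge\sqrt Y/198$. This exceeds $\gamma\sqrt{1+Y}/300$, because $\gamma\le\sqrt2$ and $Y\ge1000$. ∎

### C. Proof of Theorem 5

Choose the parameters in the following order.

1. Choose $q$ so that $T_q:=2\pi/q$ satisfies $(\nu+1)T_q\le1/8$.
2. Choose $n>\nu$ so that the right-hand side of (17) is at most $1/8$ for $j\lambda\in\sigma(S)$.
3. Choose $\delta\le1/n$ so that $c_4((1+\delta)^{n-1}-1)\le1/16$.

The proof of Lemma 1, with $w$ also scaled, allows us to assume that the observer is linear. Apply the noise $w:=\zeta_1-y$, which satisfies $c_4\|w\|_t\le\|u\|_t/16$. The observer then receives only $u$ and $\zeta_1$.

The map $u\mapsto\hat x_n$ is now realized with at most $N+1$ states, and its peak gain is at most $b:=c_3+2$. The same bound holds for complex inputs, as one sees by rotating the output and taking real parts. We may assume $b\le\nu$, since otherwise the claim is immediate.

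*Step 1: an operator of low rank.* Let $t_0$ be a multiple of $2\pi$, and put $J:=[t_0,t_0+T_q]$. Given a continuous $T_q$-periodic function $\phi$, apply the input $\phi(t)\sin t$ before $t_0$ and the zero input from $t_0$ onwards. Let $\mathcal U\phi$ be the restriction of $-\hat x_n$ to $J$. The linear operator $\mathcal U$ has norm at most $b$ for the supremum norms. It factors through the state at $t_0$, so its rank is at most $N+1$.

Let $\chi_\alpha(t):=e^{j\lambda_\alpha t}$ and suppose that $|\alpha|=1$. The real and imaginary parts of $\chi_\alpha(t)\sin t$ are generated signals bounded by $1$. For this input, without the cut at $t_0$,

$$\limsup_{t\to\infty}|\hat x_n(t)-x_n(t)|\le\tfrac18,\qquad\limsup_{t\to\infty}|x_n(t)+\chi_\alpha(t)\cos t|\le\tfrac18 .$$

On $J$, both $|\sin t|$ and $|1-\cos t|$ are at most $T_q$. In particular, the cut changes $\hat x_n$ by at most $bT_q$ on $J$. For sufficiently large $t_0$, we conclude that

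$$\sup_J|\mathcal U\chi_\alpha-\chi_\alpha|\le\tfrac12\qquad\text{whenever }|\alpha|=1. \tag{20}$$

*Step 2: its diagonal coefficients.* Put $\Delta_\alpha:=T_q^{-1}\int_J(\mathcal U\chi_\alpha)\bar\chi_\alpha\,dt$. By (7),

$$p(\theta):=\sum_\alpha(j\theta)^{|\alpha|}\Delta_\alpha=\frac1{T_q}\int_J\big[\mathcal UR_\theta(\cdot-t)\big](t)\,dt .$$

Thus $|p(\theta)|\le be^{2m\theta^2}$, and (20) gives $|p_1|\ge m$.

Auerbach's lemma [19] states that every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Applied to the range of $\mathcal U$, it gives $\mathcal U\phi=\sum_i\psi_i(\phi)f_i$, with at most $N+1$ terms, $\|\psi_i\|\le b$ and $\sup_J|f_i|\le1$. The $\chi_\alpha$ are orthonormal for normalized Lebesgue measure on $J$. Bessel's inequality for each $f_i$ therefore gives

$$\Big(\sum_\alpha|\Delta_\alpha|^2\Big)^{1/2}\le(N+1)b.$$

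At most $(2em/k)^k$ indices satisfy $|\alpha|=k$, so $|p_k|\le(N+1)b\,(2em/k)^{k/2}$.

Take $D:=\lceil\log_2(N+1)\rceil$ and $\theta_0^2:=D/(8em)$. Then

$$\sum_{k>D}|p_k|\theta_0^k\le(N+1)b\sum_{k>D}2^{-k}\le b .$$

Lemma 2 yields $m\le6b\sqrt{8emD}$. The theorem follows because $6\sqrt{8e}<28$. ∎

**Remark 2.** The lower bounds are worst-case statements. The plants above have dimension at least exponential in $\nu$, and the arithmetic of the frequencies matters. If $\Lambda$ is an arithmetic progression, taking $k=1$ in the construction of (9) gives a linear observer of dimension $3\nu-2$ with gain $(1+\sqrt2+\varepsilon)\gamma$. □

## VI. Conclusions

For stable plants and generators with simple imaginary spectrum, we have determined the worst-case trade-off between dimension and peak gain for smooth time-invariant observers, up to absolute constants. A suitably tuned moment matching observer from [1] achieves order $\sqrt\nu\,\gamma$, which is the best worst-case order in this class at any polynomial dimension. One adaptive dead zone and an averaging stage remove the factor $\sqrt\nu$ with $2\nu+1$ states in total.

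The results do not optimize $c_1$ or $c_2$, and the constructed observers may converge slowly. It remains open how the trade-off changes when the convergence rate is prescribed, and whether the constant $3$ in Theorem 6 is optimal.

## Appendix: Proof of Proposition 9

Let $a':=a(1+\delta)$ and

$$\mathcal G(\lambda):=(1+\delta\ell(j\lambda))^{n-1}=\Big(\frac{j\lambda+a'}{j\lambda+a}\Big)^{n-1}.$$

Its logarithmic derivative is $\mathcal G'/\mathcal G=H/H_0$, where $H_0:=(\lambda^2+a^2)(\lambda^2+a'^2)>0$ and $H$ is a complex polynomial of degree $2$. Since $|\delta\ell(j\lambda)|\le1/n$, the function $\mathcal G$ has a smooth argument $\psi$ with

$$|\psi|\le(n-1)\arcsin(1/n)<\pi/2,\qquad\psi'=\operatorname{Im}H/H_0 .$$

We use Rolle's theorem in the following form. If $F$ is differentiable on $\mathbb R$ with at most $k$ points removed, and $F'$ has at most $i$ zeros there, then $F$ has at most $i+k+1$ zeros there.

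*Claim 1. If $Q$ is a complex polynomial of degree at most $k$, then $\operatorname{Re}(Q\mathcal G)$ vanishes identically or has at most $4k+3$ real zeros.*

Assume that it does not vanish identically. Being real-analytic, it then vanishes on no interval. Write $Q=Q_1+jQ_2$ with real polynomials $Q_1,Q_2$, so that

$$\operatorname{Re}(Q\mathcal G)=|\mathcal G|(Q_1\cos\psi-Q_2\sin\psi).$$

If $Q_2\equiv0$, there are at most $k$ zeros, because $\cos\psi>0$. Otherwise, away from the at most $k$ zeros of $Q_2$, the zeros are those of $F:=\psi-\arctan(Q_1/Q_2)$. We have

$$F'=\frac{\operatorname{Im}H}{H_0}-\frac{Q_1'Q_2-Q_1Q_2'}{Q_1^2+Q_2^2}.$$

The Wronskian of two polynomials of degree at most $k$ has degree at most $2k-2$. Hence the numerator of $F'$ has degree at most $2k+2$. If it vanishes identically, $F$ is locally constant and has no zeros. If not, $F$ has at most $3k+3$ zeros. Adding the zeros of $Q_2$ proves the claim.

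*Claim 2. If, in addition, $P$ is a real polynomial of degree at most $k$, then $P+\operatorname{Re}(Q\mathcal G)$ vanishes identically or has at most $10k+12$ real zeros.*

Again assume that it does not vanish identically. By Claim 1, we may suppose $P\not\equiv0$. Away from the zeros of $P$, put $F:=1+\operatorname{Re}(Q\mathcal G)/P$. Then

$$F'=\frac{\operatorname{Re}(\tilde Q\mathcal G)}{H_0P^2},\qquad\tilde Q:=H_0(Q'P-QP')+HQP,\qquad\deg\tilde Q\le2k+2 .$$

If $F'\equiv0$, then $F$ has no zeros, as before. Otherwise Claim 1 shows that $F'$ has at most $8k+11$ zeros, so $F$ has at most $9k+12$. Adding the zeros of $P$ proves the claim.

Finally, put $P_0(\lambda):=(j\lambda+a)r_0(j\lambda)$, $P_1(\lambda):=(j\lambda+a)r_1(j\lambda)$ and $P_2(\lambda):=a\,r_2(j\lambda)$. Then $\Psi(j\lambda)=(P_1+P_2\mathcal G)/P_0$. For every real $c$,

$$|P_0|^2(\varphi-c)=\big[\operatorname{Re}(j\bar P_0P_1)-c|P_0|^2\big]+\operatorname{Re}(j\bar P_0P_2\,\mathcal G),$$

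and by continuity this identity also holds at the real zeros of $P_0$. The right-hand side has the form in Claim 2 with $k=2N+2$. Hence either $\varphi\equiv c$, or $\varphi=c$ at no more than $20N+32\le52N$ points. ∎
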